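# An invariance principle for self-concordant barriers and infinite-dimensional convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a convex set with a self-concordant barrier of small parameter detects only the first two moments of a random point with independent components. Let two random vectors have independent components in mutually orthogonal finite-dimensional subspaces, with matching means and covariances. Their expected distances to a convex set with barrier parameter $\nu$ differ by $O(\nu^{1/3}\beta^{1/6})$, where $\beta$ is the sum of the centered sixth moments of the components. The estimate is sharp and also holds for projections of such sets. It follows that, for fixed $p\neq 2$, the optimal parameter of the $p$-norm cone is of order $n$. The same is true for certain bodies with almost constant curvature. In infinite dimensions we classify the rearrangement invariant convex subsets of $L_2$ with nonempty interior which have a barrier of finite parameter, and we construct a homogeneous cone in a nonseparable Hilbert space which has none. An application is given to smooth, strongly convex integral criteria with bounded Hessian for controllable linear systems: all sublevel sets have barriers of finite parameter if and only if the integrand is quadratic in the control.

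Key words: Interior-point algorithms, self-concordant barriers, invariance principle, infinite-dimensional problems, control theory

## 1 Introduction

The complexity estimates of interior-point algorithms depend on the feasible set through the parameter $\nu$ of a self-concordant barrier [14]. They remain meaningful in a Hilbert space as long as $\nu$ is finite [15]. Faybusovich and Tsuchiya [6] developed primal-dual algorithms for the problem

$$\langle a,z\rangle\to\min,\qquad z\in(b+L)\cap\bar\Omega, \tag{1}$$

where $L$ is a closed subspace and $\Omega$ is the open cone of squares in a JB-algebra of finite rank $r$. Here one can take $\nu=r$. The infinite-dimensional factors of such a cone are second-order cones, and the control problems solved in [5, 6] have quadratic criteria.

In the present paper we ask whether this quadratic structure is a feature of the Jordan-algebraic technique or is forced by the finiteness of $\nu$. We show that it is forced, in the following sense. Let $K$ be a convex set with a barrier of parameter $\nu$, or a projection of such a set. Let $X=\sum X_i$ and $Y=\sum Y_i$ be sums of independent random vectors, where $X_i$ and $Y_i$ lie in the $i$-th of several mutually orthogonal finite-dimensional subspaces and have the same mean and covariance. Then

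$$|\mathbf E\,\mathrm{dist}(X,K)-\mathbf E\,\mathrm{dist}(Y,K)|\le C\nu^{1/3}\beta^{1/6}, \tag{2}$$

$$\beta=\sum_i\left(\mathbf E\|X_i-\mathbf EX_i\|^6+\mathbf E\|Y_i-\mathbf EY_i\|^6\right), \tag{3}$$

with an absolute constant $C$. No smoothness or symmetry of $K$ is assumed.

For bounded scalar components in $\mathbf R^n$, the right-hand side of (2) is $O(\sqrt n\,(\nu/n)^{1/3})$. Hence a set which distinguishes $X$ from $Y$ at the scale $\sqrt n$ requires $\nu$ of order $n$, the order of the universal barrier [10, 14]. In Section 4 we obtain this conclusion for the epigraph of $\sum\varphi(x_i)$ with any fixed nonquadratic convex $\varphi$, for the $\ell_p$-ball with $p\ne2$, and for bodies whose principal curvatures are all close to $1$. For fixed $p$ we also find, up to a constant factor, the best parameter of an approximation of the $\ell_p$-ball with a given distortion.

When the components become infinitesimal, (2) turns into an exact statement. In Section 5 we prove that a rearrangement invariant closed convex subset of $L_2$ with nonempty interior has a barrier of finite parameter precisely when it is described by first and second moments. We also show that homogeneity of a cone does not guarantee such a barrier. Section 6 gives a converse to the control example of [6].

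Earlier lower bounds on $\nu$ use vertices of the set [14], the rank of a homogeneous cone [7] or cross-ratios of boundary points [9]. See also [20] and, for manifolds, [4]. For the $p$-norm cone, Nesterov [12] constructed a barrier with parameter $4n$, while comparison with the Dikin ellipsoid gives a lower bound of order $n^{|1/2-1/p|}$. We know of no earlier linear lower bound for $1<p<\infty$.

Our proof uses Lindeberg's replacement method (see e.g. [2]), which has been applied to polytopes and spectrahedra under regularity assumptions in [8, 1]. The failure of approximation by functions with uniformly continuous second derivatives in a Hilbert space goes back to Nemirovskii and Semenov [11] and Wells [19]. The new point here is that self-concordance bounds the replacement error in terms of the gradient alone.

## 2 Barriers of finite parameter

This section fixes the terminology and collects the known facts that we need. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

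**Definition 2.1** *Let $Q$ be an open convex set in a finite-dimensional affine space. A convex $C^3$ function $F$ on $Q$ is self-concordant if it tends to $+\infty$ at every boundary point and*
$$|F'''(x)[h,h,h]|\le 2F''(x)[h,h]^{3/2}.$$
*It is a $\nu$-barrier, $\nu\ge1$, if in addition $F'(x)[h]^2\le\nu F''(x)[h,h]$.*

**Proposition 2.2** *Let $F$ be self-concordant on $Q$.*

*i) Let $x,x+h\in Q$ and $r^2=F''(x)[h,h]$. Then $(F'(x+h)-F'(x))[h]\ge r^2/(1+r)$. If $r<1$, then*
$$(1-r)^2F''(x)\preceq F''(x+h)\preceq(1-r)^{-2}F''(x).$$

*ii) If $Q$ contains no lines and $G(x)=\min_yF(x,y)$ is attained for every $x$, then $G$ is self-concordant.*

*iii) Composition with an affine map preserves $\nu$-barriers. A sum of barriers is a barrier, and the parameters add.*

*iv) If $F$ is a $\nu$-barrier, $\ell$ is linear, $\lambda>0$ and $x$ minimizes $\lambda\ell+F$, then $\ell(x)\le\inf_Q\ell+\nu/\lambda$.*

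For proofs see [13, Chapter 5]. Recall also that an ellipsoid has a $1$-barrier and that $-\log(t^2-\|x\|^2)$ is a $2$-barrier for the second-order cone.

**Proposition 2.3** *Every nonempty open convex subset of $\mathbf R^n$ has an $n$-barrier of class $C^\infty$ which is invariant under the linear isometries preserving the set.*

This is the universal barrier [14, 10]. If the set contains lines, one first factors them out.

To make the lower bounds as strong as possible, we use a weak definition in infinite dimensions and allow arbitrary auxiliary variables.

**Definition 2.4** *Let $Q$ be a convex subset of a real affine space. A function $F$ is a $\nu$-barrier for $Q$ if, for every finite-dimensional affine subspace $E$ meeting $Q$, the set $Q\cap E$ is open in $E$ and $F$ restricts to a $\nu$-barrier on it. For a nonempty closed convex set $K$ in a Hilbert space, $\nu(K)\in[1,\infty]$ is the infimum of those $\nu$ for which $K$ is the closure of an affine image of a set with a $\nu$-barrier.*

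For example, $-\log\det$ is an $r$-barrier for the set $(b+L)\cap\Omega$ in (1). Thus $\nu(K)$ is a lower bound for the rank of any strictly feasible representation of $K$ as a projection of the feasible set of (1).

**Remark:** If $K\subset\mathbf R^n$ and an affine subspace $E$ meets $\mathrm{int}\,K$, then
$$\nu(K\cap E)\le\nu(K). \tag{4}$$
Indeed, a convex set with closure $K$ contains $\mathrm{int}\,K$, so it suffices to restrict the barrier to the preimage of $E$.

## 3 Some probabilistic properties of self-concordant functions

In this section all functions are defined on the whole of a finite-dimensional Euclidean space. We start with a substitute for Taylor's formula in which the large eigenvalues of the Hessian are discarded.

**Lemma 3.1** *Let $\varphi$ be self-concordant. Given a point $a$ and $\tau>0$, there is a polynomial $T$ of degree at most two such that, for all $h$,*
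$$|\varphi(a+h)-T(h)|\le C\left(\frac{\|\nabla\varphi(a+h)-\nabla\varphi(a)\|^2}{\tau}+\tau^3\|h\|^6\right). \tag{5}$$

**Proof.** Let $S=\varphi''(a)$, and let $P$ be the spectral projection of $S$ corresponding to the eigenvalues greater than $\tau$. Write
$$r^2=\langle Sh,h\rangle=r_0^2+r_1^2,\qquad r_1^2=\langle SPh,Ph\rangle.$$
Then $r_0^2\le\tau\|h\|^2$ and $\|Ph\|\le r_1/\sqrt\tau$. Put
$$T(h)=\varphi(a)+\langle\nabla\varphi(a),h\rangle+r_0^2/2.$$
Let, further,
$$g=\nabla\varphi(a+h)-\nabla\varphi(a),\qquad \Delta=\langle g,h\rangle,\qquad B=\varphi(a+h)-\varphi(a)-\langle\nabla\varphi(a),h\rangle,$$
and denote by $W$ the expression in parentheses in (5). We have to show that $|B-r_0^2/2|\le CW$. Convexity and Proposition 2.2 i) give $0\le B\le\Delta$ and $\Delta\ge r^2/(1+r)$. Moreover,
$$\Delta^{3/2}\le(\|g\|^2/\tau)^{3/4}(\tau^3\|h\|^6)^{1/4}\le W. \tag{6}$$

Suppose first that $r>1/2$. Then $\Delta\ge1/6$, so (6) gives $B\le CW$ and $1\le CW$. Also $r_0^2\le1+r_0^6\le1+W$. This proves (5) in this case.

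Now let $r\le1/2$. Then $r^3\le C\Delta^{3/2}\le CW$. Integrating the Hessian bounds of Proposition 2.2 i) along the segment $[a,a+h]$, we obtain
$$|B-r^2/2|\le Cr^3,\qquad|\langle g-Sh,k\rangle|\le Cr^2\langle Sk,k\rangle^{1/2}\quad\text{for all }k.$$
The choice $k=Ph$ yields
$$r_1^2=\langle Sh,Ph\rangle\le\|g\|r_1/\sqrt\tau+Cr^3,$$
and hence $r_1^2\le\|g\|^2/\tau+2Cr^3$. Therefore $|B-r_0^2/2|\le|B-r^2/2|+r_1^2/2\le CW$. ■

**Lemma 3.2** *Let $\varphi$ be self-concordant with bounded gradient. Let $\xi,\eta$ be random vectors with the same mean $m$ and the same covariance. Put*
$$A=\mathbf E\|\nabla\varphi(\xi)\|^2+\mathbf E\|\nabla\varphi(\eta)\|^2,\qquad b=\mathbf E\|\xi-m\|^6+\mathbf E\|\eta-m\|^6,$$
*and assume $b<\infty$. Then $|\mathbf E\varphi(\xi)-\mathbf E\varphi(\eta)|\le CA^{3/4}b^{1/4}$.*

**Proof.** By Markov's inequality, some value $a$ of $\xi$ satisfies both $\|\nabla\varphi(a)\|^2\le3A$ and $\|a-m\|^6\le3b$. Apply Lemma 3.1 at $a$. Since $\mathbf ET(\xi-a)=\mathbf ET(\eta-a)$, we obtain
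$$|\mathbf E\varphi(\xi)-\mathbf E\varphi(\eta)|\le C(A/\tau+\tau^3b).$$
It remains to take the infimum over $\tau>0$. ■

**Definition 3.3** *Random vectors $X,Y$ in a Hilbert space form a matching pair if*
$$X=x_0+X_1+\dots+X_n,\qquad Y=x_0+Y_1+\dots+Y_n,$$
*where $x_0$ is fixed, the $X_i$ are independent, the $Y_i$ are independent, and the following holds. The vectors $X_i,Y_i$ take values in a finite-dimensional subspace $H_i$ and have the same mean and covariance, the subspaces $H_i$ are mutually orthogonal, and the number $\beta$ in (3) is finite.*

**Proposition 3.4** *Let $G$ be self-concordant and $\|\nabla G\|\le\lambda$ everywhere. For every matching pair,*
$$|\mathbf EG(X)-\mathbf EG(Y)|\le C\lambda^{3/2}\beta^{1/4}.$$

**Proof.** We may take all $X_i,Y_i$ independent. For $0\le\theta\le1$ let $Z_i$ equal $Y_i$ with probability $\theta$ and $X_i$ otherwise, with independent choices. Put $Z=x_0+\sum Z_i$ and $Z^{(i)}=Z-Z_i$. The expectation $\mathbf EG(Z)$ is a polynomial in $\theta$, and
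$$\frac{d}{d\theta}\mathbf EG(Z)=\sum_i\mathbf E\left[G(Z^{(i)}+Y_i)-G(Z^{(i)}+X_i)\right].$$
Condition on $Z^{(i)}$ and apply Lemma 3.2 to the function $G(Z^{(i)}+\cdot)$ on $H_i$. Its gradient is the orthogonal projection $\nabla_iG$ of $\nabla G$ onto $H_i$. With $\omega=\min(\theta,1-\theta)$, the corresponding quantity $A$ is at most
$$\omega^{-1}\mathbf E\left[\|\nabla_iG(Z)\|^2\mid Z^{(i)}\right].$$
Let $\beta_i$ be the $i$-th term of (3). Since $\sum_i\|\nabla_iG\|^2\le\lambda^2$, the inequalities of Jensen and Hölder give
$$\left|\frac{d}{d\theta}\mathbf EG(Z)\right|\le C\omega^{-3/4}\sum_i\left(\mathbf E\|\nabla_iG(Z)\|^2\right)^{3/4}\beta_i^{1/4}\le C\omega^{-3/4}\lambda^{3/2}\beta^{1/4}.$$
The function $\omega^{-3/4}$ is integrable on $(0,1)$, and the claim follows. ■

## 4 The invariance principle and lower bounds

We can now prove the main result.

**Theorem 4.1** *Let $K$ be a nonempty closed convex set in a Hilbert space, with $\nu(K)<\infty$. For every matching pair $X,Y$,*
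$$|\mathbf E\,\mathrm{dist}(X,K)-\mathbf E\,\mathrm{dist}(Y,K)|\le C\,\nu(K)^{1/3}\beta^{1/6}.$$

**Proof.** If $\beta=0$, then $X=Y$ almost surely, so assume $\beta>0$. Let $K$ be the closure of $\pi(Q)$, where $\pi$ is affine and $Q$ has a $\nu$-barrier.

We first reduce to finite dimensions. The affine space $x_0+\sum H_i$ is separable. Hence there are $w_1,w_2,\dots\in Q$ such that $\mathrm{dist}(x,K)=\inf_j\|x-\pi w_j\|$ for every $x$ in it. In the affine hull of $w_1,\dots,w_k$, let $Q_k$ be the intersection of $Q$ with an open ellipsoid containing these points. Then $Q_k$ has a $(\nu+1)$-barrier, and
$$\mathrm{dist}(x,K)\le\mathrm{dist}(x,\pi Q_k)\le\min_{j\le k}\|x-\pi w_j\|.$$
By dominated convergence it suffices to treat the sets $Q_k$. So we assume that all spaces are finite-dimensional and that $Q$ is bounded, with a $(\nu+1)$-barrier $F$.

Let $f=\mathrm{dist}(\cdot,K)$. For $\lambda>0$ define
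$$G_\lambda(x)=\min\left\{\lambda t+F(w)-\log(t^2-\|x-\pi w\|^2):\ w\in Q,\ t>\|x-\pi w\|\right\}.$$
The expression in braces is self-concordant in $(x,w,t)$, and its domain contains no lines. For each $x$ it has a unique minimizer $(w,t)=(w_\lambda(x),t_\lambda(x))$, which depends smoothly on $(x,\lambda)$. By Proposition 2.2 ii), $G_\lambda$ is self-concordant on the whole space. At the minimizer,
$$\lambda=\frac{2t}{t^2-\|x-\pi w\|^2},\qquad\nabla G_\lambda(x)=\frac{2(x-\pi w)}{t^2-\|x-\pi w\|^2}.$$
Consequently $\|\nabla G_\lambda\|\le\lambda$.

Further, $\partial G_\lambda/\partial\lambda=t_\lambda$, and Proposition 2.2 iv) gives $f\le t_\lambda\le f+(\nu+3)/\lambda$. Integrating from $\lambda$ to $2\lambda$, we obtain
$$0\le\frac{G_{2\lambda}-G_\lambda}{\lambda}-f\le\frac{\nu+3}{\lambda}.$$
Now apply Proposition 3.4 to $G_\lambda$ and to $G_{2\lambda}$:
$$|\mathbf Ef(X)-\mathbf Ef(Y)|\le C\left(\lambda^{1/2}\beta^{1/4}+\nu/\lambda\right).$$
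The choice $\lambda=\nu^{2/3}\beta^{-1/6}$ completes the proof. ■

Matching pairs are supplied by the following observation.

**Lemma 4.2** *Suppose that a real function $\varphi$ on $U\subset\mathbf R^l$ is not the restriction of a polynomial of degree at most two. Then there are finitely supported probability measures $\mu_0,\mu_1$ on $U$ with the same first and second moments and with $\int\varphi\,d\mu_0<\int\varphi\,d\mu_1$.*

**Proof.** Regard $\varphi$ and the monomials of degree at most two as linear functionals on finitely supported signed measures. The first is not a linear combination of the others, so it is positive on some measure annihilated by all of them. This measure has total mass zero. Normalize its negative and positive parts. ■

**Theorem 4.3** *Let $\varphi$ be a closed convex function on $\mathbf R^l$ whose domain has nonempty interior $U$. Suppose that $\varphi$ is not a polynomial of degree at most two on $U$. Then the epigraph $E_n=\{(x_1,\dots,x_n,t):\sum\varphi(x_i)\le t\}$ satisfies*
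$$c_\varphi n\le\nu(E_n)\le l\,n+1,$$
*where $c_\varphi>0$ depends only on $\varphi$.*

**Proof.** The upper bound is Proposition 2.3. Take $\mu_0,\mu_1$ from Lemma 4.2 and a number $\gamma$ strictly between the two integrals of $\varphi$. Let $K=\{x:\sum\varphi(x_i)\le n\gamma\}$. The common mean $m$ lies in $U$ and $\varphi(m)<\gamma$. Hence $(m,\dots,m)\in K$, and $\nu(K)\le\nu(E_n)$ by (4).

Let $X$ and $Y$ have independent components with laws $\mu_0$ and $\mu_1$, respectively. Then $\beta=O(n)$. Since $\mathrm{dist}(X,K)=O(\sqrt n)$ and the probability that $X\notin K$ tends to zero, $\mathbf E\,\mathrm{dist}(X,K)=o(\sqrt n)$. Let $M>0$ bound the subgradients of $\varphi$ on the support of $\mu_1$. The subgradient inequality gives
$$\mathrm{dist}(Y,K)\ge\frac{\sum\varphi(Y_i)-n\gamma}{M\sqrt n}. \tag{7}$$
The expectation of the right-hand side is a positive multiple of $\sqrt n$. Theorem 4.1 gives the claim for large $n$. For the remaining $n$ use $\nu\ge1$. ■

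Denote by $B_p^n$ the unit ball of $\ell_p^n$.

**Theorem 4.4** *Let $1\le p\le\infty$, $p\ne2$, $\theta=|1/2-1/p|$ and $D\ge1$. Every closed convex set with $B_p^n\subset K\subset DB_p^n$ satisfies*
$$\nu(K)\ge c\,\theta^3\,nD^{-1/\theta},$$
*and some such set satisfies $\nu(K)\le3+6nD^{-1/\theta}$. In particular, the optimal barrier parameter of the cone $\{(x,t):\|x\|_p<t\}$ lies between $c\,\theta^3n$ and $n+1$.*

**Proof.** Put $k=2D^{1/\theta}$. For the lower bound we may assume $k\le n$, since $\nu\ge1$. Let the $X_i$ be random signs. Let $Y_i$ take each of the values $\pm\sqrt k$ with probability $1/(2k)$, and the value $0$ otherwise. This gives a matching pair with $\beta\le2nk^2$. Write the number of nonzero $Y_i$ as $N=\rho n/k$. Then $\|Y\|=\sqrt{\rho n}$ and $\mathbf E|\rho-1|\le\sqrt{k/n}$.

Let $p>2$ and $K'=n^{1/p}K$. Then $X\in K'$. By Hölder's inequality, the restriction of any point of $K'$ to the support of $Y$ has Euclidean norm at most $N^\theta Dn^{1/p}=2^{-\theta}\rho^\theta\sqrt n$. Hence
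$$\mathrm{dist}(Y,K')\ge\sqrt n\,(\rho^{1/2}-2^{-\theta}\rho^\theta)\ge\sqrt n\,(1-2^{-\theta}-2|\rho-1|).$$

Let $p<2$ and $K'=n^{1/p}k^{-\theta}K$. Since $\|Y\|_p=n^{1/p}k^{-\theta}\rho^{1/p}$, the point $Y/\max(1,\rho)$ lies in $K'$. Thus $\mathrm{dist}(Y,K')\le\sqrt n\,|\rho-1|$. On the other hand, $K'\subset2^{-\theta}n^{1/p}B_p^n$ and $\|\cdot\|\ge n^{-\theta}\|\cdot\|_p$, so that
$$\mathrm{dist}(X,K')\ge\sqrt n\,(1-2^{-\theta}).$$

In both cases Theorem 4.1 yields
$$\frac\theta2\le1-2^{-\theta}\le2\sqrt{\frac kn}+C\left(\frac{\nu(K)k}{n}\right)^{1/3}\le(C+2)\left(\frac{\nu(K)k}{n}\right)^{1/3}.$$
This is the lower bound.

For the upper bound, split $x$ into $m\le1+2nD^{-1/\theta}$ blocks $x^{(j)}$ of size at most $D^{1/\theta}$. By Hölder's inequality, a suitable multiple of the set
$$\{x:\ \|x^{(j)}\|\le t_j,\ j=1,\dots,m,\ \text{for some }t\in B_p^m\}$$
lies between $B_p^n$ and $DB_p^n$. The constraints on $(x,t)$ have a $3m$-barrier. The statement about the cone follows from (4) and Proposition 2.3. ■

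The next result shows that bounds on the curvature do not bound the barrier parameter. It also shows that Theorem 4.1 cannot be improved.

**Theorem 4.5** *Let $0<\delta\le1/4$, $\varphi_\delta(s)=s^2+\delta\cos s$, and*
$$K=\left\{x\in\mathbf R^n:\sum\varphi_\delta(x_i)\le n\varphi_\delta(1)\right\}.$$
*The body $K/\sqrt n$ has an analytic boundary with all principal curvatures equal to $1+O(\delta)$, uniformly in $n$, and*
$$c(1+\delta^3n)\le\nu(K)\le C(1+\delta^3n).$$

**Proof.** On the boundary of $K$ we have $\|x\|^2=n(1+O(\delta))$. The defining function has a nonzero gradient there, of norm $2\sqrt n(1+O(\delta))$, and the eigenvalues of its Hessian lie in $[2-\delta,2+\delta]$. This gives the curvatures.

Take the pair $X,Y$ from the preceding proof with $k=2$. Then $X\in K$ and
$$\mathbf E\varphi_\delta(Y_i)-\varphi_\delta(1)=\delta\left(\frac{1+\cos\sqrt2}{2}-\cos1\right)>0.03\,\delta.$$
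By (7) with $M=4$,
$$\mathbf E\,\mathrm{dist}(Y,K)-\mathbf E\,\mathrm{dist}(X,K)\ge c\,\delta\sqrt n. \tag{8}$$
Theorem 4.1 and $\nu\ge1$ now give the lower bound.

For the upper bound put
$$a=\delta n,\qquad s(x)=n\varphi_\delta(1)-\sum\varphi_\delta(x_i),\qquad q(x)=n\varphi_\delta(1)+2a-\|x\|^2.$$
Then $s+a\le q\le s+3a$. Consider
$$F=\Theta(s)-\log q,\qquad\Theta(s)=\log(1+a/s).$$
This function tends to $+\infty$ at the boundary of $K$. Let $w=a/(s+a)$. For $j=1,2,3$ the number $(-1)^j\Theta^{(j)}(s)$ lies between $cw/s^j$ and $Cw/s^j$.

Denote by primes the derivatives along a unit vector. We have
$$1\le-s''\le3,\qquad|s'''|\le\delta,\qquad|s'-q'|\le\delta\sqrt n.$$
Since $w/s+1/(s+a)=1/s$, it follows that
$$F''\ge c\left(\frac1s+w\frac{s'^2}{s^2}+\frac{q'^2}{q^2}\right).$$
This implies $s'^2/s^2\le CF''$. Indeed, if $s\le a$, then $w\ge1/2$. If $s>a$, then $q\le4s$ and $(s'-q')^2/s^2\le\delta a/s^2\le1/s$. Consequently $F'^2\le CF''$ and
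$$|F'''|\le C\left(\frac{|s'|^3}{s^3}+\frac{|s'|}{s^2}+\frac{\delta w}{s}+\frac{|q'|^3}{q^3}+\frac{|q'|}{q^2}\right)\le C(1+\delta\sqrt a)(F'')^{3/2},$$
where we used $w\sqrt s\le\sqrt a$. As $\delta^2a=\delta^3n$, multiplying $F$ by $C(1+\delta^3n)$ produces a barrier with the required parameter. ■

**Remark:** Given $C\le\nu\le n$, take $\delta=c(\nu/n)^{1/3}$. Then $\nu(K)\le\nu$, and the right-hand side of (8) is of order $\nu^{1/3}n^{1/6}$. Thus (2) is sharp up to a constant factor throughout this range.

## 5 Infinite-dimensional convex sets

Let $H=L_2^l[0,1]$ be the space of square integrable functions with values in $\mathbf R^l$. A set $K\subset H$ is *rearrangement invariant* if, together with any function, it contains all functions with the same distribution.

**Theorem 5.1** *Let $K\subset H$ be a rearrangement invariant closed convex set with nonempty interior. The following are equivalent:*

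*i) $\nu(K)<\infty$;*

*ii) whether $x\in K$ depends only on $\int_0^1x\,dt$ and $\int_0^1xx^T\,dt$;*

*iii) $\mathrm{int}\,K$ has a $(2l^2+l)$-barrier of class $C^\infty$.*

**Proof.** Clearly iii) implies i).

Assume i) and put $f=\mathrm{dist}(\cdot,K)$. If two simple functions $x,x'$ have the same distribution, then $f(x)=f(x')$. Indeed, given $z\in K$, choose $z'$ so that its distribution on each level set of $x'$ is that of $z$ on the corresponding level set of $x$. Then $z'\in K$ and $\|x'-z'\|=\|x-z\|$.

Let $x,y$ be simple functions with the same first and second moments. Divide $[0,1]$ into $n$ equal intervals. Let $X^n$ and $Y^n$ be random step functions whose values on these intervals are independent and distributed as $x$ and $y$, respectively. They form a matching pair with $\beta=O(n^{-2})$. By the law of large numbers, $X^n$ can be rearranged into a simple function which tends to $x$ in $H$, in probability. All these functions are uniformly bounded. Hence $\mathbf Ef(X^n)\to f(x)$, and likewise $\mathbf Ef(Y^n)\to f(y)$. Theorem 4.1 gives $f(x)=f(y)$.

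Arbitrary $x,y\in H$ with the same moments can be written as $m+S\tilde x$ and $m+S\tilde y$. Here $S$ is a constant matrix, and $\tilde x,\tilde y$ have zero mean and identity covariance. Approximate $\tilde x,\tilde y$ by simple functions and restore this normalization by affine maps tending to the identity. By continuity, again $f(x)=f(y)$. This proves ii).

Assume ii). Let $V\subset L_2[0,1]$ be the subspace of functions with mean zero, and write $H=\mathbf R^l\times V^l$. Whether $(m,v_1,\dots,v_l)$ lies in $K$ depends only on $m$ and on the Gram matrix $\Gamma$ of the $v_j$. So $K$ and $\mathrm{int}\,K$ are invariant under the orthogonal group $O(V)$.

Fix $V_0\subset V$ of dimension $2l$ and put $H_0=\mathbf R^l\times V_0^l$. Every affine line in $H$ is mapped into $H_0$ by an element of $O(V)$. Let $F_0$ be the barrier of Proposition 2.3 for $H_0\cap\mathrm{int}\,K$. It is $O(V_0)$-invariant and has parameter $\dim H_0=2l^2+l$. For $x\in\mathrm{int}\,K$ define $F(x)=F_0(Ux)$, where $U\in O(V)$ is chosen with $Ux\in H_0$. The value does not depend on $U$, because tuples in $V_0$ with the same Gram matrix lie in one $O(V_0)$-orbit.

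By Schwarz's theorem [17], a smooth function invariant under a compact linear group is a smooth function of generators of the invariant polynomials. Here the generators are the entries of $m$ and $\Gamma$. Applying the theorem to $F_0$ multiplied by invariant cutoff functions, we see that $F$ is locally a smooth function of $(m,\Gamma)$. Hence $F$ is smooth.

Convexity and the inequalities of Definition 2.1 involve only restrictions to lines, so they are inherited from $F_0$. Finally, if $x_j$ tends to a boundary point of $K$, then the points $U_jx_j\in H_0$ are bounded and accumulate only at the boundary of $H_0\cap\mathrm{int}\,K$. Thus $F(x_j)\to+\infty$. ■

**Remark:** The set $\{x\in L_2[0,1]:\int\varphi_\delta(x)\,dt\le\varphi_\delta(1)\}$ violates ii), by the computation preceding (8). So an arbitrarily small perturbation of the Hilbert ball, defined by a strongly convex function with Lipschitz gradient, can have $\nu=\infty$.

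In finite dimensions the optimal barrier parameter of a homogeneous cone equals its rank [7]. In a Hilbert space, homogeneous self-dual open cones come from Jordan algebras [3]. Homogeneity alone turns out to be insufficient for a finite parameter. The cardinality argument below follows the construction of nonseparable $L_p$-spaces with transitive isometry groups (see [16]).

**Theorem 5.2** *For every $\delta>0$ there are a nonseparable Hilbert space $V$ and an open convex cone $\Omega\subset\mathbf R^2\times V$ such that:*

*i) $\{\tau>0,\ t\tau>(1+\delta)\|x\|^2\}\subset\Omega\subset\{\tau>0,\ t\tau>\|x\|^2\}$;*

*ii) the bounded invertible linear maps preserving $\Omega$ act transitively on it;*

*iii) $\Omega$ has no $\nu$-barrier with finite $\nu$.*

**Proof.** Let
$$\psi(s)=s^2+\delta\max(s,0)^2,\qquad R(b,s)=\psi(b+s)-\psi(b)-\psi'(b)s.$$
Then $s^2\le R(b,s)\le(1+\delta)s^2$. Put $I=\mathbf R\times\mathbf R$ and $V=\ell_2(I)$. For any function $b:I\to\mathbf R$, the formula $f_b(x)=\sum_{i\in I}R(b_i,x_i)$ defines a continuous convex function on $V$. Let $a:I\to\mathbf R$ be the first coordinate, and set
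$$f=f_a,\qquad\Omega=\{(t,\tau,x):\ \tau>0,\ t>\tau f(x/\tau)\}.$$
Property i) is immediate.

Fix $x\in V$ and $\sigma>0$, and put $b=(a+x)/\sigma$. Since $\psi$ is positively homogeneous of degree two,
$$f(x+\sigma y)=f(x)+\sigma\ell(y)+\sigma^2f_b(y), \tag{9}$$
where $\ell(y)=\sum_i(\psi'(a_i+x_i)-\psi'(a_i))y_i$ is a bounded linear functional. The support of $x$ is countable. Hence $b$, like $a$, takes every real value on a set of the cardinality of the continuum. Therefore some permutation of coordinates $U$ satisfies $f_b(Uy)=f(y)$ for all $y$. By (9), the bounded invertible linear map
$$(t,\tau,y)\mapsto\left(\sigma^2t+\sigma\ell(Uy)+\tau f(x),\ \tau,\ \tau x+\sigma Uy\right)$$
maps $\Omega$ onto itself. It takes $(1,1,0)$ to $(f(x)+\sigma^2,1,x)$. Every point of $\Omega$ is a positive multiple of such a point, which proves ii).

Finally, take $\tau=1$ and let $x$ be supported on $n$ indices with $a_i=0$. This section of $\Omega$ is the interior of the epigraph of $\sum_{i=1}^n\psi(x_i)$. As $n$ is arbitrary, Theorem 4.3 gives iii). ■

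## 6 Example

Consider a linear system with an integral performance criterion:
$$\dot x=Ax+Bu,\quad x(0)=x^0,\qquad J(u)=\int_0^1\varphi(t,x(t),u(t))\,dt,\quad u\in L_2^l[0,1].$$
We assume that the constant pair $(A,B)$ is controllable, that $\varphi$ is of class $C^3$ with bounded Hessian in $(x,u)$, and that $\varphi-c_0\|u\|^2$ is convex in $(x,u)$ for some $c_0>0$. Then $J$ is strongly convex, and it is Lipschitz on bounded sets. Constants in this section may depend on the data.

**Theorem 6.1** *Under these assumptions the following are equivalent:*

*i) $\nu(\{J\le\gamma\})<\infty$ for every $\gamma>\min J$;*

*ii) $\varphi(t,x,\cdot)$ is a quadratic polynomial for every $(t,x)$.*

*In this case a positive multiple of $-\log(\gamma-J)$ is a barrier for $\{J<\gamma\}$.*

**Proof.** Suppose that ii) fails at $(t_0,\xi)$. By continuity we may assume $0<t_0<1$. Apply Lemma 4.2 to $\varphi(t_0,\xi,\cdot)$, and let $m$ be the common mean of $\mu_0,\mu_1$. Choose a bounded control $\bar u$ whose trajectory satisfies $\bar x(t_0)=\xi$ and which equals $m$ for $t\ge t_0$.

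Divide $[t_0,t_0+\tau]$ into $n$ equal intervals. Replace $\bar u$ on them by independent constant values with law $\mu_0$, respectively $\mu_1$. The resulting controls $X^n,Y^n$ are uniformly bounded and form a matching pair with $\beta=O(n^{-2})$.

By Kolmogorov's inequality, the primitives of $X^n-\bar u$ and $Y^n-\bar u$ tend to zero uniformly, in probability. So both trajectories tend to $\bar x$ in the same sense. By the law of large numbers, $J(X^n)\to\gamma_0$ and $J(Y^n)\to\gamma_1$ in probability, where
$$\gamma_1-\gamma_0=\int_{t_0}^{t_0+\tau}\!\!\int\varphi(t,\bar x(t),v)\,d(\mu_1-\mu_0)(v)\,dt.$$
This is positive for small $\tau$. Take $\gamma_0<\gamma<\gamma_1$ and $K=\{J\le\gamma\}$. Then $\gamma>\min J$ and $\mathbf E\,\mathrm{dist}(X^n,K)\to0$. Since $J$ is Lipschitz on bounded sets, $\liminf\mathbf E\,\mathrm{dist}(Y^n,K)>0$. Theorem 4.1 forces $\nu(K)=\infty$.

Conversely, let $\varphi$ be quadratic in $u$. Its coefficients are $C^3$ functions of $(t,x)$, and $u\mapsto x$ is a bounded affine map into the space of continuous functions. Hence $J$ is of class $C^3$, with third derivative bounded on the bounded set $\{J<\gamma\}$. By strong convexity, $|J'''|\le C(J'')^{3/2}$ there, along every direction. For $s=\gamma-J$ and $F=-\log s$ we have
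$$F''=\frac{J''}{s}+\frac{J'^2}{s^2},\qquad F'''=\frac{J'''}{s}+\frac{3J'J''}{s^2}+\frac{2J'^3}{s^3}.$$
Thus $F'^2\le F''$ and $|F'''|\le C(1+\sqrt s)(F'')^{3/2}$. Since $s$ is bounded, a multiple of $F$ is a barrier. ■

**Remark:** The lack of second-order Fréchet differentiability of nonquadratic integral functionals on $L_2$ is well known (the two-norm discrepancy, see [18]). Theorem 6.1 shows that neither another barrier nor the use of auxiliary variables removes the difficulty.

The obstruction concerns self-concordance, and not path-following itself. Let $J_1,\dots,J_m$ be criteria of the above type, quadratic or not, and choose $\alpha,\kappa$ with
$$\alpha\|h\|^2\le J_i''[h,h]\le\kappa\alpha\|h\|^2.$$
Second derivatives are taken on finite-dimensional sections. For the multi-criteria problem $\max_iJ_i(u)\to\min$ put
$$y=(u,\gamma),\qquad s_i=\gamma-J_i(u),\qquad F=-\sum\log s_i,\qquad F_\mu=\gamma/\mu+F.$$
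A small variation of the usual short-step argument gives the following.

**Proposition 6.2** *Starting from the minimizer of $F_{\mu_0}$, one can find an $\varepsilon$-optimal control with $O(\sqrt m\log(2+m\mu_0/\varepsilon))$ evaluations of the criteria and their gradients. The implied constant depends only on $\kappa$.*

**Proof.** Introduce the Hilbert norm
$$\|(h,\eta)\|_y^2=\sum_i\left(\frac{\alpha\|h\|^2}{s_i}+\frac{(\eta-J_i'(u)[h])^2}{s_i^2}\right).$$
Then $\|\cdot\|_y^2\le F''(y)\le\kappa\|\cdot\|_y^2$, and $\|F'(y)\|_y^*\le\sqrt m$ in the dual norm.

Let $\rho=1/(10\kappa)$. On the $\|\cdot\|_y$-ball of radius $\rho$ around $y$, the relative change of $s_i$ is at most $\rho+\kappa\rho^2/2$, and $J_i'[h]$ changes by at most $0.1\sqrt{\alpha s_i}\,\|h\|$. So the local norm changes by a factor of at most $\sqrt2$, and on this ball
$$\tfrac12\|\cdot\|_y^2\le F''\le2\kappa\|\cdot\|_y^2. \tag{10}$$

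Suppose that $\|F_\mu'(y)\|_y^*\le\rho/100$, and multiply $1/\mu$ by $1+\rho/(100\sqrt m)$. The norm of the gradient becomes at most $3\rho/100$. By (10), the new minimizer lies within $6\rho/100$ of $y$. Gradient steps with step size $1/(2\kappa)$ in the norm $\|\cdot\|_y$ stay in the ball and converge to it linearly. A number of steps depending only on $\kappa$ restores the condition on the gradient.

At the minimizer of $F_\mu$, Lagrange duality shows that $\gamma$ exceeds the optimal value by at most $m\mu$. At a point satisfying the condition on the gradient, the excess is therefore at most $2m\mu$. The estimate follows. ■

## 7 Concluding Remarks

We have proved a sharp invariance principle for convex sets with self-concordant barriers. For rearrangement invariant sets and for the integral criteria of Section 6, it shows that a finite barrier parameter requires the quadratic structure used in [6]. In finite dimensions it gives the order of the optimal parameter for separable epigraphs and for $p$-norm cones.

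These are lower bounds on barrier parameters, and hence on the rank of Jordan-algebraic representations. They are not lower bounds on the work of arbitrary algorithms, as Proposition 6.2 shows. We have not characterized the sets with finite $\nu$ in the absence of symmetry, and we do not know whether Theorem 5.2 holds in a separable Hilbert space.
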